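# The ordering cones for which scalarization characterizes nonemptiness and boundedness of solution sets of pseudomonotone vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the ordering cones for which a weak vector equilibrium problem has a nonempty bounded solution set exactly when all its linear scalarizations do. The problems are pseudomonotone, cone-convex and possibly set-valued. They are posed in reflexive Banach spaces, on a class of closed convex sets that includes those whose barrier cone has interior. The continuity assumptions concern only the scalarizations, with a local order bound added in the set-valued case. The equivalence holds for all such problems if and only if the cone has a one-sided form of the 1-Schur property. For this class, norm compactness of the dual base is neither necessary nor sufficient. For single-valued problems on sets with interior, with values in a Banach space ordered by a normal cone, the equivalence always holds if and only if every bounded operator from the decision space to the objective space is compact.

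**Keywords:** Vector equilibrium problem, Scalarization, Barrier cone, Schur property, Compact operator

## Background

Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $X$. Let $Y\ne\{0\}$ be a real normed space, ordered by a closed convex pointed cone $C$, and fix $e\in\operatorname{int}C$. For $F:K\times K\to2^Y\setminus\{\emptyset\}$, the generalized weak vector equilibrium problem asks for $\bar x\in K$ with

$$F(\bar x,y)\cap(-\operatorname{int}C)=\emptyset,\quad\forall y\in K.\tag{GWVEP}$$

Its solution set is denoted by $S_W$. The dual cone $C^*$ has the weak* compact base $B=\{\xi\in C^*:\xi(e)=1\}$. For $\xi\in B$ put

$$f_\xi(x,y)=\inf_{u\in F(x,y)}\xi(u),\qquad S_\xi=\{x\in K:f_\xi(x,y)\ge0,\ \forall y\in K\}.$$

Our subject is the *scalarization principle*

$$S_W\text{ is nonempty and bounded}\iff S_\xi\text{ is nonempty and bounded for every }\xi\in B.\tag{SP}$$

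Recession criteria for nonemptiness and boundedness of $S_W$ were developed by Flores-Bazán and Flores-Bazán (2003), Ansari and Flores-Bazán (2006) and Zhong et al. (2011). Deng (2009) studied convex vector optimization in reflexive spaces. For vector variational inequalities, criteria of the form (SP) are due to Huang et al. (2014) and, by a topological method, to Fan et al. (2015).

The closest work is that of Preechasilp and Wangkeeree (2016, Theorems 3 and 4), who treat (GWVEP) under two compactness hypotheses. The base $B$ is assumed compact, and $F(x,\cdot)$ is assumed sequentially lower semicontinuous from the weak topology to the norm topology. The second hypothesis, their $(F_4)$, excludes even $F(x,y)=\|y\|^2-\|x\|^2$ on the unit ball of $\ell^2$. Scalar problems need nothing like it, because convexity turns lower semicontinuity into weak lower semicontinuity.

This suggests the following question. *If both compactness hypotheses are dropped, and the scalarized problems satisfy the usual scalar assumptions, for which cones does (SP) hold?*

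We answer it for the problems in Assumption 1 below. One implication of (SP) holds for every cone. The other holds precisely for the *1-Schur cones* of Definition 1. For the cone $\{(t,z):t\ge\|z\|\}$ over a Banach space $Z$, this condition is the 1-Schur property of $Z$ introduced by Kalenda and Spurný (2012). Thus (SP) holds for the cone over $\ell^1$, whose dual base is not norm compact, but an arbitrarily small change of the norm can destroy it.

The "Preliminaries" section states the assumptions and the scalar facts. The "Characterization of the ordering cones" section proves the main theorem. The "Constraint sets with nonempty interior" section gives a second exact criterion, for single-valued maps and normal cones in Banach spaces. The "Application to norm cones" section compares the two criteria.

## Preliminaries

We write $u\le v$ for $v-u\in C$. Recall that $u\in C$ if and only if $\min_{\xi\in B}\xi(u)\ge0$, and $u\in\operatorname{int}C$ if and only if this minimum is positive. By the separation theorem, for $V\subseteq Y$,

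$$\operatorname{co}V\cap(-\operatorname{int}C)=\emptyset\ \Longrightarrow\ \text{some }\xi\in B\text{ is nonnegative on }V.\tag{1}$$

The order unit norm $\|u\|_e=\max_{\xi\in B}|\xi(u)|$ is continuous on $Y$, and its bounded sets are called *order bounded*. Its dual unit ball is $\operatorname{co}(B\cup-B)$. By the uniform boundedness principle, a sequence is therefore order bounded whenever each $\xi\in B$ is bounded on it.

Let $\hat Y$ be the completion of $(Y,\|\cdot\|_e)$. Each $\xi\in B$ extends to $\hat Y$, and $\xi\mapsto\xi(u)$ is weak* continuous on $B$ for each $u\in\hat Y$. The cone is *normal* when $\|\cdot\|_e$ is equivalent to the given norm. If $Y$ is complete and $C$ is normal, then $\hat Y=Y$.

**Definition 1** The cone $C$ is a *1-Schur cone* if every order bounded sequence $\{u_n\}\subseteq Y\setminus\operatorname{int}C$ satisfies

$$\inf_{\xi\in B}\liminf_{n\to\infty}\xi(u_n)\le0.$$

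In finite dimensions this always holds, since a subsequence converges to a point outside $\operatorname{int}C$.

**Assumption 1** The pair $(K,F)$ is called *admissible* if the following hold for all $x,y\in K$ and $\xi\in B$.

- **(K)** There are $\ell_1,\dots,\ell_m\in X^*$ and $c\in\mathbb R$ such that $\|\cdot\|\le\rho+c$ on $K$, where $\rho=\max_i\ell_i$.
- **(A0)** $F(x,x)=\{0\}$.
- **(A1)** If $f_\xi(x,y)\ge0$, then $\xi(u)\le0$ for all $u\in F(y,x)$.
- **(A2)** $tF(x,y_1)+(1-t)F(x,y_2)\subseteq F(x,ty_1+(1-t)y_2)+C$ for $y_1,y_2\in K$ and $t\in[0,1]$.
- **(A3)** The set $\{z\in[x,y]:f_\xi(z,y)\ge0\}$ is closed.
- **(A4)** The function $f_\xi(x,\cdot)$ is real-valued and norm lower semicontinuous.
- **(A5)** Either $F$ is single-valued, or each $p\in K$ has a neighborhood $N$ such that $F(p,N\cap K)$ is order bounded.

By (A2) and (A4), $f_\xi(x,\cdot)$ is convex and weakly lower semicontinuous. Hence it is bounded below on bounded subsets of $K$. Also, $f_\xi(x,y)$ is concave in $\xi$.

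**Remark 1**

(i) Condition (K) holds with $m=1$ exactly when the barrier cone $\operatorname{barr}K=\{x^*\in X^*:\sup_Kx^*<\infty\}$ has nonempty interior. Indeed, both statements say that the support function of $K$ is bounded above on some ball of $X^*$. Condition (K) also holds whenever $\dim X<\infty$. See Adly et al. (2004) and Marinacci and Montrucchio (2012) for conditions of this type.

(ii) For single-valued $F$, conditions (A0)–(A5) say only that each $\xi\circ F$ is a standard pseudomonotone scalar bifunction. In this case $(F_4)$ implies (A4).

(iii) For set-valued $F$ satisfying (A0) and (A2), conditions (A4) and (A5) follow from norm upper semicontinuity of each $F(x,\cdot)$.

Preechasilp and Wangkeeree (2016) state (A3) in vector form, as their $(F_3)$: the set $\{z\in[x,y]:F(z,y)\cap(-\operatorname{int}C)=\emptyset\}$ is closed. Their Corollary 2 uses the scalar form, and the next example shows that the scalar form is needed.

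**Example 1** Let $K=[-1,1]$, $C=\mathbb R^2_+$ and $F(x,y)=(y-x)(a(x),x)$, where $a(x)=-1$ for $x<0$ and $a(x)=1$ for $x\ge0$. Then $F(z,y)\in-\operatorname{int}C$ exactly when $z<\min\{0,y\}$ or $z>\max\{0,y\}$. So $(F_3)$ holds, as does every condition of Assumption 1 except (A3). However, $S_W=\{0\}$ and $S_{(1,0)}=\emptyset$.

From now on $(K,F)$ is admissible. The set $F(x,K)+C$ is convex by (A2), so (1) gives the following known formula.

**Lemma 1** (Preechasilp and Wangkeeree 2016, Lemma 7) $S_W=\bigcup_{\xi\in B}S_\xi$.

For a nonempty closed convex set $L\subseteq K$, let $S_\xi(L)$ be the solution set of the scalar problem on $L$. Put $K_r=\{x\in K:\rho(x)\le r\}$. The next facts are standard (cf. Bianchi and Schaible 1996).

**Lemma 2** *Let $\xi\in B$, and let $L'=L$ or $L'=\operatorname{int}L\ne\emptyset$.*

(i) *$S_\xi(L)=\{x\in L:f_\xi(y,x)\le0,\ \forall y\in L'\}$. In particular, $S_\xi(L)$ is closed and convex.*

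(ii) *If $L$ is bounded, then $S_\xi(L)\neq\emptyset$.*

(iii) *If $x\in S_\xi(K_r)$ and $\rho(x)<r$, then $x\in S_\xi$.*

*Proof* (i) The inclusion $\subseteq$ follows from (A1). Let $x$ lie in the set on the right, let $y\in L'$, and put $y_t=x+t(y-x)\in L'$ for $0<t\le1$. Then

$$0\le(1-t)f_\xi(y_t,x)+tf_\xi(y_t,y)\le tf_\xi(y_t,y),$$

so $f_\xi(x,y)\ge0$ by (A3). For $y\in L$ and $y'\in L'$, convexity now gives $0\le(1-t)f_\xi(x,y)+tf_\xi(x,y')$. Let $t\downarrow0$.

(ii) The sets $\{x\in L:f_\xi(y,x)\le0\}$, $y\in L$, are weakly compact. If $x\in\operatorname{co}\{y_1,\dots,y_k\}$, then $f_\xi(x,y_i)\ge0$ for some $i$, and so $f_\xi(y_i,x)\le0$. By the KKM lemma (Fan 1984), the sets have a common point. Apply (i).

(iii) For $y\in K$ and small $t>0$, we have $0\le f_\xi(x,x+t(y-x))\le tf_\xi(x,y)$. □

## Characterization of the ordering cones

We begin with the implication that needs no assumption on $C$. The use of connectedness comes from Fan et al. (2015) and Preechasilp and Wangkeeree (2016). Here it is applied to truncated problems along a segment of $B$.

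**Theorem 1** *Let $(K,F)$ be admissible. If $S_W$ is nonempty and bounded, then so is $S_\xi$ for every $\xi\in B$.*

*Proof* By Lemma 1, only nonemptiness needs proof. Choose $\eta_0\in B$ with $S_{\eta_0}\ne\emptyset$, let $\eta_1\in B$ be arbitrary, and put $\eta_s=(1-s)\eta_0+s\eta_1$. Fix $r>r_0:=\sup_{S_W}\rho$.

By (K) and Lemma 2, each set $S_{\eta_s}(K_r)$ is nonempty and convex, and $\rho$ takes no value in $(r_0,r)$ on it. So either $\rho\le r_0$ throughout this set or $\rho=r$ throughout it. These alternatives partition $[0,1]$ into sets $I_1$ and $I_2$, with $0\in I_1$.

We show that both are closed. Let $s_n\to s$ and $x_n\in S_{\eta_{s_n}}(K_r)$. We may assume $x_n\rightharpoonup x\in K_r$. Fix $y\in K_r$ and $\varepsilon\in(0,1)$. By concavity in $\xi$, there is $M$ such that $f_{\eta_\sigma}(y,\cdot)\ge-M$ on $K_r$ for all $\sigma\in[0,1]$. For large $n$ we have $\sigma_n=s+(s_n-s)/\varepsilon\in[0,1]$ and $\eta_{s_n}=(1-\varepsilon)\eta_s+\varepsilon\eta_{\sigma_n}$. Hence

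$$0\ge f_{\eta_{s_n}}(y,x_n)\ge(1-\varepsilon)f_{\eta_s}(y,x_n)-\varepsilon M.$$

Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives $f_{\eta_s}(y,x)\le0$. Thus $x\in S_{\eta_s}(K_r)$. Since $\rho(x_n)\to\rho(x)$, both $I_1$ and $I_2$ are closed.

It follows that $1\in I_1$, and Lemma 2(iii) gives $S_{\eta_1}\neq\emptyset$. □

For the converse we must pass to the limit in solutions belonging to different weights. The following notion covers both unbounded and weakly convergent sequences of solutions.

**Definition 2** A map $D:K\to X$ is a *limit field* if there are $\xi_n\in B$, $x_n\in S_{\xi_n}$ and $\tau_n\in(0,1]$ such that

$$\tau_n(x_n-p)\rightharpoonup D(p),\quad\forall p\in K.$$

A functional $\xi\in B$ *supports $D$ on* $K'\subseteq K$ if $f_\xi(p,p-tD(p))\ge0$ whenever $p\in K'$, $t>0$ and $p-tD(p)\in K$.

Since $K$ is weakly closed, $p+D(p)\in K$ for all $p\in K$.

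**Lemma 3** *Let $K'=K$ or $K'=\operatorname{int}K\neq\emptyset$. Suppose that every limit field is supported on $K'$ by some element of $B$. If every $S_\xi$ is nonempty and bounded, then $S_W$ is nonempty and weakly compact.*

*Proof* Lemma 1 gives $S_W\ne\emptyset$. Suppose that $x_n\in S_W$ and $1\le\|x_n\|\to\infty$. We may assume $x_n/\|x_n\|\rightharpoonup d$. By (K), $\rho(d)\ge1$, so $d\ne0$. The constant map $D\equiv d$ is a limit field. Thus $K+d\subseteq K$, and hence $K'+td\subseteq K'$ for all $t>0$.

Let $\xi$ support $D$ on $K'$. For $y\in K'$ and $t>0$ we get $f_\xi(y+td,y)\ge0$, and so $f_\xi(y,y+td)\le0$. Therefore $d$ is a recession direction of each closed convex set $\{x\in K:f_\xi(y,x)\le0\}$, $y\in K'$. Their intersection is the nonempty bounded set $S_\xi$, a contradiction. So $S_W$ is bounded.

Now let $x_n\in S_W$ and $x_n\rightharpoonup x$. Let $\xi$ support the limit field $D(p)=x-p$ on $K'$. For $y\in K'$ and $s\in(0,1)$, the point $p=x+s(y-x)$ lies in $K'$, and $y=p-\frac{1-s}{s}D(p)$. Hence $f_\xi(p,y)\ge0$. By (A3) and (A1), $f_\xi(y,x)\le0$, so $x\in S_\xi$ by Lemma 2(i). The Eberlein–Šmulian theorem finishes the proof. □

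**Lemma 4** *Let $D$ be as in Definition 2. Let $p\in K$ and $t>0$ satisfy $p-tD(p)\in K$, and let $v\in F(p,p-tD(p))$. For $s\in(0,1]$ put*

$$z_n=p+s\tau_n(x_n-p),\qquad z=p+sD(p).$$

*Then there are $b_n\in F(p,z_n)$ with $\xi_n(b_n)\le0$, and*

$$\tfrac ts f_\xi(p,z)\ge-\xi(v),\quad\forall\xi\in B.\tag{2}$$

*Proof* Take $w_n\in F(p,x_n)$. By (A1), $\xi_n(w_n)\le0$. By (A0) and (A2), some $b_n\in F(p,z_n)$ satisfies $b_n\le s\tau_nw_n$. Finally, $(s+t)p=tz+s(p-tD(p))$, so convexity gives $0\le tf_\xi(p,z)+s\xi(v)$. □

The sequence $\{b_n\}$ need not be order bounded. In the single-valued case, a category argument lets us replace it by one that is.

**Lemma 5** *Let $G:K\to Y$ be such that $\xi\circ G$ is convex and lower semicontinuous for each $\xi\in B$. Let $z_n\rightharpoonup z$ in $K$ and $\varepsilon>0$. Then there is an order bounded sequence $u_n\le G(z_n)$ such that*

$$\liminf_n\xi(u_n)\ge\xi(G(z))-\varepsilon,\quad\forall\xi\in B.$$

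*Proof* The function $h=\max_{\xi\in B}\xi\circ G$ is finite, convex and lower semicontinuous. By Baire's theorem, it is bounded above on a relative neighborhood of some $a\in K$. Hence, for some $\theta\in(0,1)$, it is bounded above on the points $a_n=(1-\theta)a+\theta z_n$.

Put $\gamma(s)=G((1-s)z+sa)$ for $s\in[0,1]$, and $\beta(s)=2\gamma(s)-\gamma(2s)$ for $s\in[0,1/2]$. Each $\xi\circ\gamma$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. So $\xi(\beta(s))\to\xi(G(z))$ as $s\downarrow0$. By convexity,

$$\beta(s)-\beta(2s)=2\gamma(s)-3\gamma(2s)+\gamma(4s)\ge0\qquad(0<s\le1/4).$$

Dini's theorem on $B$ therefore provides $s=2^{-k}\le1/2$ with $\beta(s)\ge G(z)-\varepsilon e$.

Let $q=(1-s)z+sa$, and choose $\tau\in(0,1)$ with $(1-\tau)s\ge\tau(1-\theta)/\theta$. Then

$$w_n:=(1-\tau)q+\tau z_n=(1-\tau)(1-s)z+\Big((1-\tau)s-\frac{\tau(1-\theta)}\theta\Big)a+\frac\tau\theta a_n$$

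is a convex combination of $z$, $a$ and $a_n$. So $\sup_nh(w_n)<\infty$. Define

$$u_n=\frac{G(w_n)-(1-\tau)G(q)}{\tau}.$$

Then $u_n\le G(z_n)$, and each sequence $\{\xi(u_n)\}$ is bounded above. Since $w_n\rightharpoonup(1-\tau)q+\tau z$, we obtain

$$\liminf_n\xi(u_n)\ge\xi\Big(\gamma(s)-\frac{\gamma(s)-\gamma(s-\tau s)}\tau\Big)\ge\xi(\beta(s))\ge\xi(G(z))-\varepsilon.$$

The middle inequality compares the slopes of $\xi\circ\gamma$ on $[s-\tau s,s]$ and $[s,2s]$. Each $\{\xi(u_n)\}$ is thus also bounded below, so $\{u_n\}$ is order bounded. □

One constraint set will detect every cone for which (SP) fails. Index the coordinates of $\ell^2$ by $0,1,2,\dots$, and put

$$K_0=\Big\{x\in\ell^2:\ 0\le x(n)\le n\ \ (n\ge1),\quad\sum_{n\ge1}x(n)\le x(0)\Big\}.$$

This set is closed and convex, and $\|x\|\le2x(0)$ on it. In particular, $\operatorname{int}(\operatorname{barr}K_0)\ne\emptyset$. Recall that $F$ is *$C$-monotone* if $F(x,y)+F(y,x)\subseteq-C$ for all $x,y$.

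**Theorem 2** *Let $C$ be a closed convex pointed cone with nonempty interior in a normed space $Y$. The following statements are equivalent.*

(i) *$C$ is a 1-Schur cone.*

(ii) *(SP) holds for every admissible pair $(K,F)$ in every reflexive Banach space.*

(iii) *(SP) holds for every admissible pair $(K_0,F)$ in which $F$ is $C$-monotone.*

*Under these conditions, the set $S_W$ of an admissible pair is weakly compact whenever it is nonempty and bounded. If $Y$ is complete and $C$ is normal, it suffices in (iii) to consider $F(x,y)=g(y)-g(x)$ with $g$ affine, not necessarily continuous.*

*Proof* (i) ⇒ (ii). By Theorem 1 and Lemma 3, both (SP) and the weak compactness follow once every limit field $D$ is shown to be supported on $K$. Let $V$ be the union of the sets $F(p,p-tD(p))$ over all $p\in K$ and $t>0$ with $p-tD(p)\in K$.

We claim that, for each $v\in V$ and $\varepsilon>0$, there is an order bounded sequence $\{u_n\}$ such that

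$$\xi_n(u_n)\le0\ \text{ for all }n,\qquad\liminf_n\xi(u_n)\ge-\xi(v)-\varepsilon\ \text{ for all }\xi\in B.\tag{3}$$

Use the notation of Lemma 4. If $F$ is single-valued, take $s=1$ and apply Lemma 5 to $G=tF(p,\cdot)$. Then (3) follows from $u_n\le tb_n$ and (2). Otherwise, by (A5), choose $s$ so small that $\{b_n\}$ is order bounded, and put $u_n=(t/s)b_n$. Since $\xi(b_n)\ge f_\xi(p,z_n)$, weak lower semicontinuity and (2) give (3).

Property (3) passes to convex combinations, so the claim holds for every $v\in\operatorname{co}V$. Suppose that such a $v$ lies in $-\operatorname{int}C$, and take $2\varepsilon=\min_{\xi\in B}\xi(-v)>0$. Then $u_n\notin\operatorname{int}C$, while $\liminf_n\xi(u_n)\ge\varepsilon$ for all $\xi\in B$. This contradicts (i). By (1), some $\xi\in B$ is nonnegative on $V$, and this $\xi$ supports $D$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose that (i) fails. There are $\delta>0$, an order bounded sequence $\{u_n\}$ and $\xi_n\in B$ such that $\xi_n(u_n)\le0$ and $\liminf_n\xi(u_n)\ge\delta$ for all $\xi\in B$. The vectors $w_n=(3/\delta)u_n-2e$ satisfy

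$$M:=\sup_n\|w_n\|_e<\infty,\qquad\xi_n(w_n)\le-2,\qquad\liminf_n\xi(w_n)\ge1\quad(\xi\in B).$$

Define an affine map $g:K_0\to\hat Y$ by

$$g(x)=x(0)e+\sum_{n\ge1}x(n)w_n.$$

The series converges absolutely, and $\|g(x)\|_e\le(1+M)x(0)$.

Fix $\xi\in B$, and choose $N$ with $\xi(w_n)\ge0$ for $n>N$. Then $\xi\circ g$ is a continuous function plus a series of nonnegative continuous functions, so it is lower semicontinuous. It is also coercive on $K_0$, because

$$\xi(g(x))\ge x(0)-\sum_{n\le N}n|\xi(w_n)|.$$

On the other hand, $\xi_n(g(x))\le-n$ at the point of $K_0$ with $x(0)=x(n)=n$ and all other coordinates zero. Consequently, for any continuous convex $k:K_0\to[0,2]$:

- (a) each function $\xi\circ g+k$ has a nonempty bounded set of minimizers on $K_0$;
- (b) every minimizer $x$ of $\xi_n\circ g+k$ satisfies $x(0)\ge(n-2)/(1+M)$.

If $\hat Y=Y$, take $k=0$ and $F(x,y)=g(y)-g(x)$. This gives an admissible $C$-monotone problem, and it violates (SP) by (a) and (b).

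In general $g$ need not take values in $Y$, and we use a set-valued map instead. Take

$$k(x)=\sum_{n\ge0}2^{-n}\exp(-x(n)),\qquad k'(x;h)=-\sum_{n\ge0}2^{-n}\exp(-x(n))\,h(n),$$

and put

$$P(x,y)=g(y)-g(x)+k'(x;y-x)e,\qquad Q(x,y)=g(y)-g(x)+(k(y)-k(x))e.$$

For $x\ne y$, strict convexity gives $Q(x,y)-P(x,y)=\theta e$ with $\theta=\theta(x,y)>0$. Set $F(x,x)=\{0\}$ and, for $x\neq y$,

$$F(x,y)=\{u\in Y:\ \xi(P(x,y))<\xi(u)<\xi(Q(x,y)),\ \forall\xi\in B\}.$$

If $0<\eta<\theta/2$, this set contains every $u\in Y$ with $\|u-P(x,y)-\eta e\|_e<\eta$. Since $Y$ is dense in $\hat Y$, it contains points arbitrarily $\|\cdot\|_e$-close to $P(x,y)$. Hence $f_\xi=\xi\circ P$.

We verify admissibility. Since $Q(x,y)=-Q(y,x)$, the map $F$ is $C$-monotone, which gives (A1). The formula $f_\xi=\xi\circ P$ gives (A3) and (A4). The maps $P$ and $Q$ are bounded on bounded sets, which gives (A5).

For (A2), let $0<t<1$, $y=ty_1+(1-t)y_2$ and $u\in tF(x,y_1)+(1-t)F(x,y_2)$. As $P(x,\cdot)$ is affine, $\xi(u)\ge\xi(P(x,y))$ for all $\xi\in B$. If $y=x$, this says $u\in C$. If $y\ne x$, then some $y_i\ne x$, so the inequality is strict, uniformly on the compact set $B$. In that case $u\ge u'$ for every $u'\in F(x,y)$ close enough to $P(x,y)$. This proves (A2).

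Finally, $\xi(P(x,y))$ is the directional derivative of the convex function $\xi\circ g+k$ at $x$ along $y-x$. So $S_\xi$ is its set of minimizers, and (SP) fails by (a) and (b). □

A norm compact base does not make a cone 1-Schur.

**Example 2** Let $C$ be the cone of nonnegative functions in $Y=C^1[0,1]$, with $e=1$. The base $B$ consists of the probability measures. It is norm compact in $Y^*$, because the inclusion $C^1[0,1]\to C[0,1]$ is compact. Take smooth functions $\varphi_n\ge0$ with disjoint supports and maximum $1$. Then $u_n=1-\varphi_n$ is order bounded and lies outside $\operatorname{int}C$, while $\xi(u_n)\to1$ for every $\xi\in B$. So (SP) fails for an admissible set-valued problem.

**Remark 2** A norm compact base does suffice for admissible pairs in which each $F(p,\cdot)$ is norm bounded near $p$. The sequences in (3) can then be chosen norm bounded. Along a norm convergent subsequence $\xi_n\to\xi$ we get $\limsup\xi(u_n)\le0$, which gives the same contradiction. This covers single-valued maps satisfying $(F_4)$.

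## Constraint sets with nonempty interior

The set $K_0$ has empty interior. For single-valued problems on sets with interior, the criterion changes. In this section $Y$ is a Banach space and $C$ is normal, so we may use $\|\cdot\|_e$ as the norm of $Y$.

We need two classical results.

- Every separable subspace of a reflexive space lies in a separable complemented subspace (Lindenstrauss 1966).
- In a Banach space containing no isomorphic copy of $c_0$, a series $\sum c_k$ converges if the sums $\sum_{k\le N}\pm c_k$ are bounded over all $N$ and all signs (Bessaga and Pełczyński 1958).

The differentiability step below is Mazur's category argument; see Borwein (1982) for its use with convex operators.

**Lemma 6** *Suppose that every bounded linear operator $X\to Y$ is compact. Let $G:K\to Y$ be such that $\xi\circ G$ is convex and lower semicontinuous for each $\xi\in B$. If $z_n\in K$ and $z_n\rightharpoonup z\in\operatorname{int}K$, then*

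$$\liminf_n\ \min_{\xi\in B}\xi(G(z_n)-G(z))\ge0.$$

*Proof* The finite lower semicontinuous convex function $\max_{\xi\in B}\xi\circ G$ is bounded above near $z$. By convexity, the functions $\xi\circ G$ are uniformly bounded near $z$. Hence $G$ is $L$-Lipschitz on an open ball $N\subseteq K$ about $z$, for some $L$. This settles the case $\dim X<\infty$.

Let $\dim X=\infty$. A normalized weakly null sequence in $X^*$ defines a noncompact operator $X\to c_0$, so $Y$ contains no copy of $c_0$. For $c_k\in C$ we have $\|\sum\pm c_k\|_e\le\|\sum c_k\|_e$. Therefore every bounded monotone sequence in $Y$ converges.

Let $X_0$ be a separable complemented subspace containing $z$ and all $z_n$. For $a\in N\cap X_0$ and $h\in X_0$, the quotients $(G(a+th)-G(a))/t$ are bounded and monotone in small $t>0$. They converge, as $t\downarrow0$, to a limit $G'(a;h)$ that is $L$-Lipschitz in $h$. Since the norm is monotone on $C$,

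$$J_h(a):=\|G'(a;h)+G'(a;-h)\|_e=\inf_t\frac{\|G(a+th)+G(a-th)-2G(a)\|_e}{t},$$

where $t>0$ and $a\pm th\in N$. So $J_h$ is upper semicontinuous.

For each $\varepsilon>0$, the open set $\{J_h<\varepsilon\}$ is dense in $N\cap X_0$. Otherwise there would be points $a_i=a+t_ih\in N\cap X_0$, with $t_i$ strictly increasing, such that $J_h(a_i)\ge\varepsilon$. By convexity,

$$G'(a_{i+1};h)-G'(a_i;h)\ge G'(a_{i+1};h)+G'(a_{i+1};-h)\ge0.$$

The bounded increasing sequence $\{G'(a_i;h)\}$ would then have increments of norm at least $\varepsilon$, which is impossible.

By Baire's theorem, there are points $a$ arbitrarily close to $z$ at which $J_h(a)=0$ for all $h$ in a countable dense subset of $X_0$, and hence for all $h\in X_0$. At such a point each $\xi\circ G'(a;\cdot)$ is sublinear and odd. So $T=G'(a;\cdot)$ is linear, with $\|T\|\le L$. It extends to $X$ and is therefore compact, which gives $\|T(z_n-z)\|_e\to0$. Convexity yields

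$$G(z_n)-G(z)\ge G(a)-G(z)+T(z-a)+T(z_n-z).$$

The right side has norm at most $2L\|a-z\|+o(1)$. Let $n\to\infty$ and then $a\to z$. □

**Theorem 3** *Let $X$ be a reflexive Banach space. Let $Y$ be a Banach space and $C\subseteq Y$ a normal closed convex cone with nonempty interior. The following statements are equivalent.*

(i) *Every bounded linear operator $X\to Y$ is compact.*

(ii) *(SP) holds for every admissible pair with $K\subseteq X$, $\operatorname{int}K\ne\emptyset$ and $F$ single-valued.*

(iii) *(SP) holds whenever $K\subseteq X$ is closed and convex, both $K$ and $\operatorname{barr}K$ have nonempty interior, and $F(x,y)=A(y-x)$ for a bounded linear operator $A:X\to Y$.*

*Proof* (i) ⇒ (ii). Let $D$ be a limit field, and let $\xi\in B$ be a weak* cluster point of the associated sequence $\{\xi_n\}$. Take $p\in\operatorname{int}K$, $t$ and $v$ as in Lemma 4, with $s=1/2$. Then $z\in\operatorname{int}K$, since $z$ is the midpoint of $p$ and $p+D(p)\in K$. Lemma 6, applied to $G=F(p,\cdot)$, and (2) give

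$$-\xi_n(v)\le2t\,\xi_n(G(z))\le2t\,\xi_n(b_n)+o(1)\le o(1).$$

Hence $\xi(v)\ge0$, and $\xi$ supports $D$ on $\operatorname{int}K$. Apply Theorem 1 and Lemma 3.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Let $T:X\to Y$ be bounded and not compact. Choose $\ell\in X^*$ and $d\in X$ with $\ell(d)=1$. The restriction of $T$ to the reflexive space $\ker\ell$ is not compact. So there are $h_n\in\ker\ell$ with $h_n\rightharpoonup0$ and $\|Th_n\|_e=1$. After changing signs, we have $\xi_n(Th_n)=-1$ for suitable $\xi_n\in B$. With $U$ the closed unit ball of $X$, put

$$a_n=n(d+h_n),\qquad K=\overline{\operatorname{co}}\{a_n:n\ge1\}+U,\qquad Ax=\ell(x)e+T(x-\ell(x)d).$$

The set $K$ has nonempty interior, and it is closed because $U$ is weakly compact. Since $\|a_n\|\le M\ell(a_n)$ for some $M>0$, condition (K) holds with $\rho=M\ell$.

We have $Aa_n=n(e+Th_n)\in C$. For fixed $\xi\in B$, $\xi(Th_n)\to0$. So $\xi\circ A-\ell/2$ is bounded below on $\{a_n\}$, and hence on $K$. Thus $\xi\circ A$ is coercive on $K$, and its set of minimizers $S_\xi$ is nonempty and bounded.

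However, $\xi_n\circ A$ is nonnegative on $\overline{\operatorname{co}}\{a_j:j\ge1\}$ and vanishes at $a_n$. If $b$ minimizes $\xi_n\circ A$ on $U$, then $a_n+b\in S_{\xi_n}$. Since $\ell(a_n)=n$, the set $S_W$ is unbounded. □

## Application to norm cones

For a Banach space $Z$, let $C_Z=\{(t,z)\in\mathbb R\times Z:t\ge\|z\|\}$ and $e=(1,0)$. This cone is normal, and $B=\{(1,z^*):\|z^*\|\le1\}$. The base is norm compact only when $\dim Z<\infty$.

The space $Z$ has the *Schur property* if its weakly null sequences are norm null. It has the *1-Schur property* of Kalenda and Spurný (2012) exactly when

$$\limsup_n\|z_n\|=\sup_{\|z^*\|\le1}\limsup_nz^*(z_n)\tag{4}$$

for every bounded sequence $\{z_n\}$ (Kalenda 2025, Proposition 5.1).

**Corollary 1** *Let $C=C_Z$.*

(i) *(SP) holds for all admissible pairs in all reflexive spaces if and only if $Z$ has the 1-Schur property.*

(ii) *(SP) holds for all single-valued admissible pairs with $\operatorname{int}K\ne\emptyset$ in all reflexive spaces if and only if $Z$ has the Schur property.*

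(iii) *Let $X=\ell^p$ and $Z=\ell^q$, where $1<p<\infty$ and $1\le q<\infty$. Then (SP) holds for all single-valued admissible pairs in $X$ with $\operatorname{int}K\ne\emptyset$ if and only if $q<p$.*

*Proof* (i) We have $(t,z)\notin\operatorname{int}C_Z$ exactly when $t\le\|z\|$. So $C_Z$ is a 1-Schur cone if and only if every bounded sequence satisfies

$$\inf_{\|z^*\|\le1}\liminf_n\big(\|z_n\|-z^*(z_n)\big)\le0.$$

Passing to subsequences along which the norms converge shows that this is equivalent to (4) for all bounded sequences. Apply Theorem 2.

(ii) Every bounded operator from a reflexive space into a Schur space is compact. Conversely, every weakly compact subset of $Z$ lies in the image of the unit ball of a reflexive space under a bounded operator (Davis et al. 1974). If the subset contains a normalized weakly null sequence, that operator is not compact. Apply Theorem 3.

(iii) All bounded operators $\ell^p\to\ell^q$ are compact when $q<p$ (Pitt 1936). When $p\le q$, the inclusion is not compact. Apply Theorem 3. □

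**Example 3** The space $\ell^1$ has the 1-Schur property (Kalenda and Spurný 2012, Theorem 1.3). So (SP) holds for all admissible problems ordered by $C_{\ell^1}$, although $B$ is not norm compact.

Now let $Z$ be $\ell^1$ with the norm $\|z\|_1+\varepsilon\|z\|_\infty$, where $\varepsilon>0$. Kalenda and Spurný (2012, Example 1.4) use a similar renorming. The standard basis vectors have norm $1+\varepsilon$, whereas the average of any $N$ distinct ones has norm $1+\varepsilon/N$. For this sequence the right side of (4) is therefore at most $1$, and (4) fails.

Hence, for $C_Z$, (SP) fails for an affine vector optimization problem on $K_0$. It still holds for all single-valued admissible problems on sets with interior, because $Z$ has the Schur property. In particular, the interior assumption cannot be removed from Theorem 3(ii).

## Conclusions

Under Assumption 1, the scalarization principle holds for all problems exactly when the ordering cone is a 1-Schur cone. For single-valued problems on sets with interior, with a normal cone in a Banach space, it holds for all problems exactly when every bounded operator $X\to Y$ is compact. The first criterion can change under an arbitrarily small deformation of the cone, while the second depends only on the two spaces.

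The counterexamples in Theorem 2 need not be norm continuous. We have not determined the exact criterion for the smaller class of norm continuous maps on sets with empty interior, or for set-valued maps on sets with interior.

## References

Adly S, Ernst E, Théra M (2004) Well-positioned closed convex sets and well-positioned closed convex functions. J Glob Optim 29:337–351

Ansari QH, Flores-Bazán F (2006) Recession methods for generalized vector equilibrium problems. J Math Anal Appl 321:132–146

Bessaga C, Pełczyński A (1958) On bases and unconditional convergence of series in Banach spaces. Studia Math 17:151–164

Bianchi M, Schaible S (1996) Generalized monotone bifunctions and equilibrium problems. J Optim Theory Appl 90:31–43

Borwein JM (1982) Continuity and differentiability properties of convex operators. Proc London Math Soc (3) 44:420–444

Davis WJ, Figiel T, Johnson WB, Pełczyński A (1974) Factoring weakly compact operators. J Funct Anal 17:311–327

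Deng S (2009) Characterizations of the nonemptiness and boundedness of weakly efficient solution sets of convex vector optimization problems in real reflexive Banach spaces. J Optim Theory Appl 140:1–7

Fan JH, Jing Y, Zhong RY (2015) Nonemptiness and boundedness of solution sets for vector variational inequalities via topological method. J Glob Optim 63:181–193

Fan K (1984) Some properties of convex sets related to fixed point theorems. Math Ann 266:519–537

Flores-Bazán F, Flores-Bazán F (2003) Vector equilibrium problems under asymptotic analysis. J Glob Optim 26:141–166

Huang XX, Fang YP, Yang XQ (2014) Characterizing the nonemptiness and compactness of the solution set of a vector variational inequality by scalarization. J Optim Theory Appl 162:548–558

Kalenda OFK (2025) Quantitative Schur property and measures of weak non-compactness. arXiv:2505.12893

Kalenda OFK, Spurný J (2012) On a difference between quantitative weak sequential completeness and the quantitative Schur property. Proc Amer Math Soc 140:3435–3444

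Lindenstrauss J (1966) On nonseparable reflexive Banach spaces. Bull Amer Math Soc 72:967–970

Marinacci M, Montrucchio L (2012) Finitely well-positioned sets. J Convex Anal 19:249–279

Pitt HR (1936) A note on bilinear forms. J London Math Soc 11:174–180

Preechasilp P, Wangkeeree R (2016) A characterization of nonemptiness and boundedness of the solution set for set-valued vector equilibrium problems via scalarization and stability results. SpringerPlus 5:1345

Zhong RY, Huang NJ, Cho YJ (2011) Boundedness and nonemptiness of solution sets for set-valued vector equilibrium problems with an application. J Inequal Appl 2011:936428
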